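\documentclass[12pt]{article}

\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\oy}{\overline{y}}
\newcommand{\LG}{{L^2(\Gamma)}}
\newcommand{\HO}{{H^1(\Omega)}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Locking in optimal control problems with boundary value tracking:
  a right-angle criterion for uniformly refined tetrahedral meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state-based method of Langer, L\"oscher, Steinbach, and Yang for boundary
value tracking uses tensor-product finite elements with vanishing normal
derivative. We ask whether it converges on tetrahedral meshes. For the uniform
Freudenthal--Bey refinements of any initial mesh, linear elements converge for
all targets if and only if a certain dihedral angle at each initial boundary
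face is a right angle. Otherwise the discrete traces solve a wave equation on
part of the boundary, and the method locks. Higher degrees always converge on
these meshes. If the target is smooth and compatible with the Neumann
condition, no initial tetrahedron has two boundary faces, and the
regularization parameter is small enough, then a violation of the angle
condition costs quadratic elements in general one order, up to a logarithm,
while all degrees from three on keep the full order. Splitting the boundary
elements gives convergence for every degree on any shape-regular,
quasi-uniform family of meshes.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb{R}^3$ be a bounded Lipschitz polyhedron with boundary
$\Gamma$. Given a target $\oy\in\LG$ and a parameter $\varrho>0$, we look for a
state $y_\varrho$ and a control $u_\varrho\in U:=[\HO]^*$ that minimize
\begin{equation}\label{Eqn:Cost}
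  \frac12\,\|y_\varrho-\oy\|_\LG^2+\frac{\varrho}{2}\,\|u_\varrho\|_U^2
\end{equation}
under the constraint
\begin{equation}\label{Eqn:BVP}
  -\Delta y_\varrho+y_\varrho=u_\varrho\quad\mbox{in }\Omega,\qquad
  \partial_n y_\varrho=0\quad\mbox{on }\Gamma .
\end{equation}
The version with controls in $L^2(\Omega)$ was studied in \cite{MNN}. For the
energy regularization \eqref{Eqn:Cost}, Langer, L\"oscher, Steinbach, and Yang
\cite{LLSY} eliminate the control and discretize the state by finite element
(fe) functions that satisfy the Neumann condition exactly. On tensor-product
meshes of the cube they obtain errors of order up to $h^2$ and fast solvers.
For other meshes they suggest Lagrange multipliers and leave the analysis open.

Their fe space has an obvious analogue on tetrahedra, namely all Lagrange fe
functions of degree $k$ with $\partial_n y_h=0$. Discontinuous multipliers of
degree $k-1$ lead to the same space. \emph{Does the method converge with this
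space?} We answer this question for the meshes of multigrid and nested
iteration, the uniform Freudenthal--Bey refinements \cite{Bey,Freudenthal} of
an arbitrary coarse mesh. The refinement rule singles out one edge of each
coarse boundary face. Linear elements converge for all targets precisely when
the dihedral angle of the adjacent tetrahedron at this edge is $\pi/2$ for
every such face, and higher degrees always converge
(Theorem~\ref{Thm:Dichotomy}). For example, linear elements converge on the
Kuhn partition of the cube into six tetrahedra. On the partition into five,
the error for the first test problem of \cite{LLSY} exceeds $0.09$ on every
level. For smooth compatible targets and coarse tetrahedra with at most one
boundary face, we also determine the orders of convergence, up to a logarithm
if $k=2$ (Theorem~\ref{Thm:Rates}). Two remedies follow in
Section~\ref{Sec:Remedies}.

The cause of this locking, in the sense of \cite{BabuskaSuri}, is that the
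Neumann condition makes the Dirichlet trace continuously differentiable across
some of the boundary edges. That smoothness can lower or destroy the
approximation order of bivariate splines is a classical result of de Boor and
DeVore \cite{deBoorDeVore}. Our lower bounds use an idea from that theory, which
is to find a difference operator that annihilates the spline space. The effect
is purely discrete, since smooth functions with $\partial_n y=0$ are dense in
$\HO$ on polyhedra \cite{Droniou} and on subanalytic Lipschitz domains
\cite{Valette}. We are not aware of an earlier study of the fe counterpart on
tetrahedral meshes. Throughout, $c$ is a generic positive constant that does
not depend on $h$ or $\varrho$.

\section{State-based variational formulation}
The weak form of \eqref{Eqn:BVP} is
$\langle y_\varrho,y\rangle_\HO=\langle u_\varrho,y\rangle$ for all $y\in\HO$.
Hence $\|u_\varrho\|_U=\|y_\varrho\|_\HO$, and the optimal state
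$y_\varrho\in\HO$ is characterized by
\begin{equation}\label{Eqn:VF}
  \langle y_\varrho,y\rangle_\LG+\varrho\,\langle y_\varrho,y\rangle_\HO
  =\langle\oy,y\rangle_\LG\quad\mbox{for all }y\in\HO .
\end{equation}
In \cite{LLSY} the states are restricted by $\partial_n y=0$. By the density
result just quoted, this does not change the infimum of \eqref{Eqn:Cost}, and
all minimizing sequences tend to the solution of \eqref{Eqn:VF}. This solution
is therefore the object to be approximated.

For fe states the restriction does matter. The control
$\langle y_h,\cdot\rangle_\HO$ that produces a piecewise polynomial $y_h$ is a
measure, and its part on $\Gamma$ has the density $\partial_n y_h$. Thus
$\partial_n y_h=0$ says that the control acts only inside $\Omega$.

\section{Conforming FE discretization on tetrahedral meshes}
Consider a shape-regular, quasi-uniform family of conforming tetrahedral
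meshes of $\Omega$ with element diameters of order $h\le1$. Let $S_h^k$ be the
space of continuous piecewise polynomials of degree $k\ge1$, let
$S_h^k(\Gamma)$ be its trace space, and put
\[
  Y_h^k:=\{v\in S_h^k:\partial_n v=0\mbox{ on }\Gamma\},\qquad
  \delta_h(\oy):=\min_{v\in Y_h^k}\|\oy-v\|_\LG .
\]
The fe solution $y_{\varrho h}\in Y_h^k$ is defined by
\begin{equation}\label{Eqn:FEM}
  \langle y_{\varrho h},v\rangle_\LG+\varrho\,\langle y_{\varrho h},v\rangle_\HO
  =\langle\oy,v\rangle_\LG\quad\mbox{for all }v\in Y_h^k .
\end{equation}
We call the scheme \emph{convergent} if $y_{\varrho h}\to y_\varrho$ in $\HO$
as $h\to0$, for every $\varrho>0$ and every $\oy\in\LG$.

We use the Bernstein--B\'ezier coefficients $b_\alpha(v)$ as coordinates in
$S_h^k$; see \cite{LaiSchumaker}. An index $\alpha$ assigns nonnegative
integers with sum $k$ to the mesh vertices and is supported in one element.
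The coefficient $b_\alpha(v)$ depends only on the restriction of $v$ to the
simplex spanned by $\supp\alpha$. For a polynomial on a simplex, the values
and first derivatives on the side opposite a vertex $a$ determine the
coefficients with $\alpha(a)\le1$, and conversely.

For a boundary triangle $f$, let $\tau_f$ be its tetrahedron and let the
\emph{apex} $a_f$ be the vertex of $\tau_f$ opposite $f$. Let $I_f$ be the set
of indices supported in $\tau_f$ with $\alpha(a_f)\le1$. For
$g\in S_h^k(\Gamma)$, we denote by $g_f$ the polynomial on $\mathbb{R}^3$ that
equals $g$ on $f$ and is constant in the direction normal to $f$.

\begin{lemma}\label{Lem:Trace}
A function $g\in S_h^k(\Gamma)$ is the trace of an element of $Y_h^k$ if and
only if
\begin{equation}\label{Eqn:Compat}
  b_\alpha(g_f)=b_\alpha(g_{f'})\quad\mbox{for all }\alpha\in I_f\cap I_{f'}
\end{equation}
and all boundary triangles $f,f'$. The equations with
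$\alpha(a_f)=\alpha(a_{f'})=0$ always hold. Moreover, there is a linear
operator $R_h:S_h^k\to S_h^k$ that preserves $v$ and $\partial_n v$ on
$\Gamma$ and satisfies
\begin{equation}\label{Eqn:Rh}
  \|R_hv\|_\HO\le c\,\big(h^{-1/2}\|v\|_\LG+h^{1/2}\|\partial_nv\|_\LG\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $v=g$ and $\partial_nv=0$ on $f$ if and only if
$b_\alpha(v)=b_\alpha(g_f)$ for all $\alpha\in I_f$. Condition
\eqref{Eqn:Compat} says that these prescriptions are consistent. If
$\supp\alpha\subset f\cap f'$, it follows from the continuity of $g$. Let
$R_h$ keep the coefficients with $\alpha\in\bigcup_fI_f$ and set the others to
zero. Scaling gives
\[
  \|R_hv\|_\HO^2\le c\,h\sum_f\sum_{\alpha\in I_f}b_\alpha(v)^2
  \le c\sum_f\big(h^{-1}\|v\|_{L^2(f)}^2+h\,\|\partial_nv\|_{L^2(f)}^2\big).
  \qedhere
\]
\end{proof}

The next lemma reduces the analysis of \eqref{Eqn:FEM} to that of $\delta_h$.

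\begin{lemma}\label{Lem:Error}
If $\delta_h(y|_\Gamma)=O(h)$ for all $y$ in a subset of
$C^\infty(\overline\Omega)$ that is dense in $\HO$, then the scheme is
convergent. For $\oy\in H^1(\Gamma)$ and $0<\varrho\le h$, we always have
\begin{equation}\label{Eqn:Error}
  \delta_h(\oy)\le\|y_{\varrho h}-\oy\|_\LG
  \le c\,\big(\delta_h(\oy)+\varrho\,\|\oy\|_{H^1(\Gamma)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ belong to the dense set, let $y_h$ be its Lagrange interpolant, and
let $v\in Y_h^k$ attain $\delta_h(y|_\Gamma)$. Then $y_h+R_h(v-y_h)$ lies in
$Y_h^k$, and by \eqref{Eqn:Rh} its distance to $y$ in $\HO$ is $O(h^{1/2})$.
C\'ea's lemma gives the first assertion.

The lower bound in \eqref{Eqn:Error} is trivial, for any $\varrho>0$. For the
upper bound put $K:=\|\oy\|_{H^1(\Gamma)}$, and let $y$ solve $-\Delta y+y=0$
in $\Omega$ with $y=\oy$ on $\Gamma$. With $\Omega_h:=\bigcup_f\tau_f$ we have
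\begin{equation}\label{Eqn:JK}
  \|y\|_{H^{3/2}(\Omega)}+\|\partial_ny\|_\LG
  +h^{-1/2}\|\nabla y\|_{L^2(\Omega_h)}\le c\,K .
\end{equation}
Indeed, $y$ is the sum of a Newton potential with $H^2(\Omega)$ norm at most
$cK$ and a harmonic function. For the former, \eqref{Eqn:JK} follows from the
trace inequality. For a harmonic function in a Lipschitz domain, the
$H^1(\Gamma)$ norm of the trace bounds both the $H^{3/2}(\Omega)$ norm and the
$\LG$ norm of the nontangential maximal function of the gradient
\cite{JK81,JK95}. This gives \eqref{Eqn:JK} for the latter.

Now let $y_h\in S_h^k$ be the Scott--Zhang interpolant \cite{ScottZhang} of
$y$. By \eqref{Eqn:JK} and the trace and inverse inequalities,
\[
  \|y-y_h\|_\HO+h^{-1/2}\|\oy-y_h\|_\LG+h^{1/2}\|\partial_ny_h\|_\LG
  \le c\,h^{1/2}K .
\]
Let $v\in Y_h^k$ attain $\delta:=\delta_h(\oy)$, chosen $\HO$-orthogonal to
$Y_h^k\cap H_0^1(\Omega)$. Then $w:=y_h+R_h(v-y_h)\in Y_h^k$ has the same
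trace as $v$, and $\|w-y\|_\HO\le c\,(h^{-1/2}\delta+h^{1/2}K)$. By
\eqref{Eqn:FEM}, $\zeta:=y_{\varrho h}-v$ is also orthogonal to
$Y_h^k\cap H_0^1(\Omega)$. Therefore
$\langle v,\zeta\rangle_\HO=\langle w,\zeta\rangle_\HO$ and
$\|\zeta\|_\HO\le\|R_h\zeta\|_\HO\le c\,h^{-1/2}\|\zeta\|_\LG$. Testing
\eqref{Eqn:FEM} with $\zeta$ and using Green's formula for $y$, we find
\begin{align*}
  \|\zeta\|_\LG^2+\varrho\,\|\zeta\|_\HO^2
  &=\langle\oy-v,\zeta\rangle_\LG-\varrho\,\langle w-y,\zeta\rangle_\HO
    -\varrho\,\langle\partial_ny,\zeta\rangle_\LG\\
  &\le c\,\big(\delta+\varrho h^{-1}\delta+\varrho K\big)\,\|\zeta\|_\LG .
\end{align*}
Since $\varrho\le h$, the triangle inequality yields \eqref{Eqn:Error}.
\end{proof}

\section{Locking under uniform refinement}\label{Sec:Locking}
Fix a conforming coarse mesh of $\Omega$ and any ordering of the vertices of
each coarse tetrahedron $T=[z_0,z_1,z_2,z_3]$. Let $\lambda_0,\ldots,\lambda_3$
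be the barycentric coordinates, with indices taken modulo $4$. For $h=1/N$,
$N\in\mathbb{N}$, the planes
\begin{equation}\label{Eqn:Planes}
  \lambda_i\in h\mathbb{Z},\qquad\lambda_i+\lambda_{i+1}\in h\mathbb{Z}
\end{equation}
cut $T$ into $N^3$ tetrahedra. This is Freudenthal's subdivision
\cite{Freudenthal}, and it produces a conforming, shape-regular, quasi-uniform
family. For $N=2^\ell$ it is the result of $\ell$ steps of Bey's red
refinement \cite{Bey}, whose first interior diagonal joins the midpoints of
$[z_0,z_2]$ and $[z_1,z_3]$. We call these two edges \emph{marked}. Each face
of $T$ contains exactly one of them.

A coarse boundary face $F\subset T$ is called \emph{right} if the dihedral
angle of $T$ at the marked edge of $F$ equals $\pi/2$, and \emph{oblique}
otherwise. The union of the coarse edges in $\Gamma$ is denoted by $\Sigma$.

Since \eqref{Eqn:Planes} is invariant under cyclic renumbering, we may assume
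$F=[z_0,z_1,z_2]$. Then $F$ is right if and only if $\partial_n\lambda_1=0$ on
$F$. In the affine coordinates $(s,t,r):=(\lambda_0,\lambda_2,\lambda_3)$, the
face is $F=\{s,t\ge0,\ s+t\le1,\ r=0\}$. With $x_{ij}:=(ih,jh,0)$ and
$i,j\ge0$, its fine triangles are
\begin{align*}
  f_{ij}^+&=[x_{ij},x_{i+1,j},x_{i,j+1}], && i+j\le N-1,\\
  f_{ij}^-&=[x_{i+1,j+1},x_{i+1,j},x_{i,j+1}], && i+j\le N-2 .
\end{align*}
We call the parallelogram $Q_{ij}:=f_{ij}^+\cup f_{ij}^-$, $i+j\le N-2$, a
\emph{cell}. Its \emph{diagonal} is the common side of the two triangles, on
which $m_{ij}:=(s+t)/h-i-j-1$ vanishes.

The decisive fact is that \emph{both triangles of a cell have the same apex}
$a_{ij}:=(ih,jh,h)$. To see this, note that the planes \eqref{Eqn:Planes} are
the level sets of $s$, $t$, $r$, $s+r$, $t+r$, $s+t+r$ at multiples of $h$.
They do not cut the tetrahedra $[f_{ij}^\pm,a_{ij}]$, and they contain all of
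their faces. The common face of these two tetrahedra lies in a level set of
$\lambda_1=1-s-t-r$.

\begin{lemma}\label{Lem:Cell}
Let $g\in S_h^k(\Gamma)$. If $F$ is right, then \eqref{Eqn:Compat} holds for
all $f,f'\subset F$. If $F$ is oblique, then it holds for all $f,f'\subset F$
if and only if $g$ is $C^1$ on each cell of $F$.
\end{lemma}

\begin{proof}
Let $f\ne f'$ and $\alpha\in I_f\cap I_{f'}$ with $\alpha(a_f)=1$. Then $a_f$
is a vertex of $\tau_{f'}$ outside $F$, so $a_f=a_{f'}$ and $f\cup f'$ is a
cell $Q_{ij}$. Write $g_f-g_{f'}=mq$, where $m$ is the extension of $m_{ij}$
that is constant in the normal direction and $q$ is a polynomial. Condition
\eqref{Eqn:Compat} means that the restriction of $mq$ to the triangle
$\tau_f\cap\tau_{f'}$ vanishes to second order on the diagonal. If $F$ is
right, this triangle is perpendicular to $F$, and $m$ vanishes on it. If $F$
is oblique, then $m(a_{ij})\ne0$, and the condition says that $q=0$ on the
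diagonal.
\end{proof}

\begin{theorem}\label{Thm:Dichotomy}
On the uniform refinements of any coarse mesh, the scheme \eqref{Eqn:FEM} is
convergent if and only if $k\ge2$ or all coarse boundary faces are right. If
$k=1$ and $F$ is oblique, then every $v\in Y_h^1$ satisfies
\begin{equation}\label{Eqn:Wave}
  v(s,t)=v(s,0)+v(0,t)-v(0,0)\quad\mbox{on }F,
\end{equation}
and thus the wave equation $\partial_s\partial_tv=0$. In this case, for each
$\varrho>0$, convergence fails for all targets outside a proper closed
subspace of $\LG$.
\end{theorem}

\begin{proof}
Let $k=1$ and let $F$ be oblique. By Lemmas~\ref{Lem:Trace} and
\ref{Lem:Cell}, $v$ is affine on each cell, so that
$v(x_{i+1,j+1})=v(x_{i+1,j})+v(x_{i,j+1})-v(x_{ij})$. Induction gives
\eqref{Eqn:Wave} at the vertices, and both sides of \eqref{Eqn:Wave} are
affine on each fine triangle. Hence all discrete traces lie in the proper
closed subspace $W\subset\LG$ of distributional solutions of
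$\partial_s\partial_tg=0$ in the interior of $F$. The bounded operator
$\mathcal{S}:\oy\mapsto y_\varrho|_\Gamma$ is self-adjoint in $\LG$. It is
injective: if $y_\varrho|_\Gamma=0$, then \eqref{Eqn:VF} with $y=y_\varrho$
gives $y_\varrho=0$, and hence $\oy=0$. So its range is dense, and
$\mathcal{S}^{-1}W$ is a proper closed subspace. It contains all targets for
which $y_{\varrho h}\to y_\varrho$.

Now let $k\ge2$, or let all faces be right. Segments have zero capacity in
$\mathbb{R}^3$, so the smooth functions $y$ that vanish near $\Sigma$ are dense
in $\HO$. For such a $y$ and small $h$, let $g$ be the piecewise linear
interpolant on the right faces. On the oblique faces, let $g$ be the
interpolant that is bilinear in $(s,t)$ on each cell, and zero on the
remaining triangles. Then $g\in S_h^k(\Gamma)$ and $\|y-g\|_\LG=O(h^2)$. Within
each coarse face, \eqref{Eqn:Compat} holds by Lemma~\ref{Lem:Cell}. If $f$ and
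$f'$ lie in different coarse faces and $\tau_f$ meets $\tau_{f'}$, then both
triangles are within distance $ch$ of $\Sigma$, and $g_f=g_{f'}=0$. Thus
$\delta_h(y|_\Gamma)=O(h^2)$, and Lemma~\ref{Lem:Error} applies.
\end{proof}

We turn to the order of convergence. A target is called \emph{compatible} if
it is the trace of some $\oy_e\in C^\infty(\mathbb{R}^3)$ with
$\partial_n\oy_e=0$ on $\Gamma$. The same boundary condition is needed for the
second order estimate in \cite{LLSY}. For the upper bounds we assume that
\begin{equation}\label{Eqn:A}
  \mbox{no coarse tetrahedron has more than one face on }\Gamma.\tag{A}
\end{equation}

\begin{theorem}\label{Thm:Rates}
Consider the uniform refinements of a coarse mesh with $h$ sufficiently small.
The constants below may depend on the target.
\begin{enumerate}
\item[(i)] Assume \eqref{Eqn:A}. If $\oy$ is compatible and $0<\varrho\le h$,
then
\[
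  \|y_{\varrho h}-\oy\|_\LG\le c\,\varrho+c
  \begin{cases}
    h^{k+1}&\mbox{if $k\ge3$ or all coarse boundary faces are right},\\
    h^2\,|\log h|^{1/2}&\mbox{if }k=2 .
  \end{cases}
\]
The logarithm can be omitted if $\nabla\oy_e$ vanishes at the vertices of the
oblique faces.
\item[(ii)] Let $k=2$, and let $\oy$ be smooth on an oblique face $F$ with
$\partial_s\partial_t(\partial_s-\partial_t)\oy\not\equiv0$ there. Then
$\|y_{\varrho h}-\oy\|_\LG\ge c\,h^2$ for all $\varrho>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{Eqn:Error} and the bounds for $\delta_h(\oy)$ in
Lemmas~\ref{Lem:Full} and \ref{Lem:Quadratic} of the appendix.

For (ii), let $g$ be continuous and piecewise quadratic on $F$, with
polynomial pieces $g_{ij}^\pm$. Put $A_{ij}:=h^2\partial_s^2g_{ij}^+$ and
$B_{ij}:=h^2\partial_t^2g_{ij}^+$. On a cell we have
$g_{ij}^--g_{ij}^+=m_{ij}\ell_{ij}$ with an affine function $\ell_{ij}$.
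Continuity across the two outer sides of $f_{ij}^-$ gives
$h^2\partial_s^2g_{ij}^-=A_{i,j+1}$ and $h^2\partial_t^2g_{ij}^-=B_{i+1,j}$.
Hence
\begin{equation}\label{Eqn:Kappa}
  \kappa_{ij}(g):=A_{i,j+1}-A_{ij}-B_{i+1,j}+B_{ij}
  =2h\,(\partial_s-\partial_t)\ell_{ij}.
\end{equation}
If $g$ is the trace of an element of $Y_h^2$, then $\ell_{ij}$ vanishes on the
diagonal by Lemma~\ref{Lem:Cell}, so that $\kappa_{ij}(g)=0$.

Suppose that $\delta_h(\oy)=o(h^2)$ along a sequence $h\to0$, and let $g$ be
the best approximations. Comparing $g$ with the quadratic interpolant and
using the inverse inequality, we see that its piecewise second derivatives
tend to those of $\oy$ in $L^2(F)$. Let $\varphi$ be a test function in the
interior of $F$. Summation by parts gives
\begin{align*}
  0=\frac1h\sum_{i,j}\kappa_{ij}(g)\,\varphi(x_{ij})
  &=\sum_{i,j}\Big[A_{ij}\,\frac{\varphi(x_{i,j-1})-\varphi(x_{ij})}{h}
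    -B_{ij}\,\frac{\varphi(x_{i-1,j})-\varphi(x_{ij})}{h}\Big]\\
  &\to\int_F\big(\partial_t^2\oy\,\partial_s\varphi
    -\partial_s^2\oy\,\partial_t\varphi\big)\,ds\,dt .
\end{align*}
Thus $\partial_s\partial_t(\partial_s-\partial_t)\oy=0$ on $F$, a
contradiction.
\end{proof}

Every nonzero smooth target supported in the interior of an oblique face is
compatible and satisfies the hypothesis of (ii). Under \eqref{Eqn:A}, and for
$k=2$ and $\varrho\le h^2$, its error is therefore exactly of order $h^2$.

\section{Locking-free schemes and fast solvers}\label{Sec:Remedies}
Since locking comes from shared apexes, we give each boundary triangle an apex
of its own. We split every tetrahedron with a face on $\Gamma$ into four at its
barycenter, which is known as the Alfeld split \cite{LaiSchumaker}. Afterwards
no tetrahedron has two boundary faces. If this was not so at the start, we
repeat the step once. The resulting \emph{split meshes} are conforming,
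shape-regular and quasi-uniform. They have the same boundary triangles as
before and $O(h^{-2})$ additional elements.

\begin{theorem}\label{Thm:Split}
On the split meshes of any shape-regular, quasi-uniform family, and for any
$k\ge1$, the trace space of $Y_h^k$ is $S_h^k(\Gamma)$, and the scheme is
convergent. If $\oy$ is continuous on $\Gamma$ and belongs to $H^{k+1}$ on each
face $\Gamma_j$ of $\Omega$, then
\[
  \|y_{\varrho h}-\oy\|_\LG\le c\,(h^{k+1}+\varrho)
  \sum_j\|\oy\|_{H^{k+1}(\Gamma_j)}\quad\mbox{for }0<\varrho\le h .
\]
\end{theorem}

\begin{proof}
The apexes are distinct interior points of $\Omega$. Hence
$a_f\notin\tau_{f'}$ for $f\ne f'$, and \eqref{Eqn:Compat} holds for every $g$.
So $\delta_h$ is bounded by the Lagrange interpolation error on $\Gamma$, and
Lemma~\ref{Lem:Error} gives the remaining assertions.
\end{proof}

No compatibility with the Neumann condition is required here. For the second
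target of \cite{LLSY}, $\oy=x_1^2-\frac12x_2^2-\frac12x_3^2$ on the cube,
linear elements with $\varrho=h^2$ give the order $2$, compared with $3/2$ for
the tensor-product space.

The solver of \cite{LLSY} carries over. Let $\mathbf{M}$ be the mass matrix of
$S_h^k(\Gamma)$, and let $\mathbf{S}$ be the Schur complement obtained from
\eqref{Eqn:FEM} by eliminating $Y_h^k\cap H_0^1(\Omega)$. Its quadratic form at
$g$ is $\|g\|_\LG^2+\varrho\min\|v\|_\HO^2$, where $v\in Y_h^k$ has the trace
$g$. By \eqref{Eqn:Rh},
$\mathbf{M}\le\mathbf{S}\le(1+c\,\varrho/h)\,\mathbf{M}$. For $\varrho\le h$,
the conjugate gradient method for $\mathbf{S}$ therefore converges at a rate
that is bounded independently of $h$.

A second remedy keeps the mesh and imposes the Neumann condition weakly.
Piecewise constant multipliers reproduce $Y_h^1$ and lock on oblique faces.
Continuous ones do not.

\begin{theorem}\label{Thm:Multiplier}
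On the uniform refinements of any coarse mesh, the scheme \eqref{Eqn:FEM} with
$k=1$ is convergent if $Y_h^1$ is replaced by
\[
  \widetilde Y_h:=\{v\in S_h^1:\langle\partial_nv,\phi\rangle_\LG=0
  \mbox{ for all }\phi\in S_h^1(\Gamma)\}.
\]
\end{theorem}

\begin{proof}
Consider $v\in S_h^1$ vanishing near $\Sigma$. On a coarse face $F$, put
$\gamma_{ij}=v(x_{ij})$ and $\beta_{ij}=v(a_{ij})$, extended by zero to
$\mathbb{Z}^2$. Up to a factor common to all triangles of $F$, the normal
derivative on $f_{ij}^\pm$ is $(L^\pm\gamma-\beta)_{ij}$. Here
$(L^\pm\gamma)_{ij}$ is the value $g_f(a_{ij})$ for $g=v|_\Gamma$ and
$f=f_{ij}^\pm$. Testing with the hat functions gives the constraints
\[
  (P^++P^-)\,\beta=(P^+L^++P^-L^-)\,\gamma ,
\]
where $6P^\pm$ sums over the three triangles of type $\pm$ at a vertex. These
operators are finite convolutions independent of $h$, and so they commute.
Also, $L^\pm$ and $P^++P^-$ preserve constants.

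Let $y$ be smooth and vanish near $\Sigma$, and put $\eta_{ij}=y(x_{ij})$. Then
$\gamma=(P^++P^-)\eta$ and $\beta=(P^+L^++P^-L^-)\eta$ satisfy the constraints
and differ from the nodal values of $y$ by $O(h)$. We use these values for all
$F$, and those of $y$ at the other vertices. For small $h$ this defines some
$v\in\widetilde Y_h$. It differs from the interpolant of $y$ by $O(h)$ at
$O(h^{-2})$ vertices, so that $\|y-v\|_\HO=O(h^{1/2})$. Density and C\'ea's
lemma complete the proof.
\end{proof}

\section{Examples}\label{Sec:Examples}
All examples use $Y_h^k$ on the unsplit meshes of Section~\ref{Sec:Locking}.

\paragraph{Three partitions of the cube.}
The six Kuhn tetrahedra are congruent to $\{1\ge x_1\ge x_2\ge x_3\ge0\}$. With
the usual ordering,
$(\lambda_0,\ldots,\lambda_3)=(1-x_1,\,x_1-x_2,\,x_2-x_3,\,x_3)$. Since
$\nabla\lambda_0\cdot\nabla\lambda_2=\nabla\lambda_1\cdot\nabla\lambda_3=0$,
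all faces are right, and linear elements converge.

The $24$ tetrahedra spanned by the center of the cube, the center of a side,
and an edge of this side satisfy \eqref{Eqn:A}. A boundary face is oblique
exactly if its marked edge is an edge of the cube. The choice of the
refinement diagonals alone thus decides between second order convergence and
locking. Even with a good choice, a generic small displacement of the center
causes locking.

In the partition into five tetrahedra, each of the four corner tetrahedra has
a marked edge that is a diagonal of a side of the cube, whatever the ordering.
The dihedral angle there is $\arccos(1/\sqrt3)$. This gives four oblique
faces, on which $s,t$ are Cartesian coordinates. The first target of
\cite{LLSY}, $\oy=\cos(\pi x_1)\cos(\pi x_2)\cos(\pi x_3)$, equals
$\pm\cos(\pi s)\cos(\pi t)$ on each of them. In $L^2((0,\frac12)^2)$, its
distance from the functions $\phi(s)+\psi(t)$ is
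$\int_0^{1/2}(\cos\pi s-2/\pi)^2\,ds=\frac14-\frac{2}{\pi^2}$. For $k=1$,
\eqref{Eqn:Wave} therefore implies
\[
  \|y_{\varrho h}-\oy\|_\LG\ge\frac12-\frac4{\pi^2}>0.094
  \quad\mbox{for all $h$ and $\varrho$}.
\]
The tensor-product error reported in \cite{LLSY} is $4.6\cdot10^{-5}$ for
$h=2^{-8}$.

\paragraph{Complete locking.}
Let $\Omega=T$ be a regular tetrahedron and $v\in Y_h^1$. All faces are
oblique. The fine tetrahedron on $f_{i0}^+$ has two boundary faces along
$[z_0,z_1]$. There $\nabla v$ is parallel to this edge, so that
$\partial_sv=2\,\partial_tv$. By \eqref{Eqn:Wave}, the value of $\partial_tv$
on $f_{i0}^+$ does not depend on $i$. It is zero, because the tetrahedron on
$f_{00}^+$ has three boundary faces. Hence $v(s,0)$ is constant, and so is
$v(0,t)$. By \eqref{Eqn:Wave}, \emph{the fe solution is constant on $\Gamma$
for every target and on every level}.

\paragraph{The role of assumption \eqref{Eqn:A}.}
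Let $k=2$ and $\Omega=T$ with $z_0=0$, $z_1=(6,0,0)$, $z_2=(5,2,0)$,
$z_3=(1,1,\sqrt3)$. We claim that every $v\in Y_h^2$ is constant on
$E=[z_0,z_1]$. Move an inner mesh vertex of $E$ to the origin and scale by
$1/h$. Let $p_+$ and $p_-$ be the pieces of $v$ on the fine tetrahedra along
$E$ at this vertex, which are now $T$ and $T-z_1$. They satisfy the Neumann
condition on two planes that meet at the angle $\pi/3$. Hence
\[
  d:=p_--p_+=\nu x_1+\phi x_1^2+\mu\,(x_2^2+x_3^2)
\]
with constants $\nu,\phi,\mu$. Put $a=z_3$ and $b=z_2-z_1$. The boundary
triangle $[0,b,z_2]$ has the apex $a$. The function $l=(5x_2-2x_1)/12$
vanishes on its diagonal $[0,z_2]$, with $l(b)=1$ and $l(a)=\frac14$. In
particular the face is oblique. By Lemma~\ref{Lem:Cell}, $v$ has on this
triangle the trace and normal derivative of $p_++\gamma l^2$ for some
$\gamma$. Continuity along $[0,b]$ gives $\nu=0$ and $\gamma=d(b)$.
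Symmetrically, on $[0,a,a-z_1]$, whose apex is $b$, $v$ has the data of
$p_--d(a)\tilde l^2$, where $\tilde l$ is linear, $\tilde l(a)=1$, and
$\tilde l(b)=\frac14$. Both prescribe the middle coefficient $b_\alpha(v)$ of
the edge $[a,b]$. Equating the two values gives
$b_\alpha(d)=\frac14(d(a)+d(b))$, that is,
$-\phi+2\mu=\frac12\phi+2\mu$. So $\phi=0$, and $v|_E$ is a single quadratic
polynomial. Its derivative vanishes at both corners, which proves the claim.

A radial bump at the midpoint of $E$ is a compatible target. For this target
the inverse inequality $\|g\|_{L^2(E)}\le c\,h^{-1/2}\|g\|_\LG$ on
$S_h^2(\Gamma)$ yields $\delta_h(\oy)\ge c\,h^{1/2}$ for small $h$. Thus
\eqref{Eqn:A} cannot be dropped from Theorem~\ref{Thm:Rates}(i) when $k=2$.

\section{Conclusions and Outlook}
On uniformly refined tetrahedral meshes, one dihedral angle per coarse
boundary face decides whether the conforming state-based method converges with
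linear elements. Under the assumptions of Theorem~\ref{Thm:Rates}, three is
the lowest degree that has the full order regardless of these angles.
Splitting the boundary elements extends the method to arbitrary Lipschitz
polyhedra without multipliers. We do not know whether the logarithm for $k=2$
is ever needed. We have also not treated higher degrees on unstructured meshes
without splitting, where many boundary triangles may share one apex.

\begin{thebibliography}{99}\small
\bibitem{BabuskaSuri} I.~Babu\v{s}ka and M.~Suri. On locking and robustness in
the finite element method. {\em SIAM J. Numer. Anal.}, 29:1261--1293, 1992.
\bibitem{Bey} J.~Bey. Simplicial grid refinement: on Freudenthal's algorithm
and the optimal number of congruence classes. {\em Numer. Math.}, 85:1--29,
2000.
\bibitem{BrennerScott} S.~C. Brenner and L.~R. Scott. {\em The Mathematical
Theory of Finite Element Methods}. Springer, New York, third edition, 2008.
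\bibitem{deBoor} C.~de~Boor. {\em A Practical Guide to Splines}. Springer, New
York, revised edition, 2001.
\bibitem{deBoorDeVore} C.~de~Boor and R.~DeVore. Approximation by smooth
multivariate splines. {\em Trans. Amer. Math. Soc.}, 276:775--788, 1983.
\bibitem{Droniou} J.~Droniou. A density result in Sobolev spaces.
{\em J. Math. Pures Appl.}, 81:697--714, 2002.
\bibitem{Freudenthal} H.~Freudenthal. Simplizialzerlegungen von beschr\"ankter
Flachheit. {\em Ann. of Math.}, 43:580--582, 1942.
\bibitem{JK81} D.~Jerison and C.~E. Kenig. The Neumann problem on Lipschitz
domains. {\em Bull. Amer. Math. Soc.}, 4:203--207, 1981.
\bibitem{JK95} D.~Jerison and C.~E. Kenig. The inhomogeneous Dirichlet problem
in Lipschitz domains. {\em J. Funct. Anal.}, 130:161--219, 1995.
\bibitem{LaiSchumaker} M.-J. Lai and L.~L. Schumaker. {\em Spline Functions on
Triangulations}. Cambridge University Press, 2007.
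\bibitem{LLSY} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang. Numerical
solution of elliptic distributed optimal control problems with boundary value
tracking. arXiv:2510.27336, 2025.
\bibitem{MNN} K.-A. Mardal, B.~F. Nielsen, and M.~Nordaas. Robust
preconditioners for PDE-constrained optimization with limited observations.
{\em BIT Numer. Math.}, 57:405--431, 2017.
\bibitem{ScottZhang} L.~R. Scott and S.~Zhang. Finite element interpolation of
nonsmooth functions satisfying boundary conditions. {\em Math. Comp.},
54:483--493, 1990.
\bibitem{Valette} G.~Valette. Density of Neumann regular smooth functions in
Sobolev spaces of subanalytic manifolds. arXiv:2602.12007, 2026.
\end{thebibliography}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
We prove the bounds for $\delta_h(\oy)$ behind Theorem~\ref{Thm:Rates}(i).
From now on \eqref{Eqn:A} holds, $\oy$ is compatible, $h$ is small, and
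constants may depend on $\oy_e$. A fine boundary triangle with a side
$e\subset\Sigma$ is called a \emph{rim triangle}. These are the triangles
$f_{ij}^+$ with $i=0$, $j=0$, or $i+j=N-1$. Let $D_e$ be the ball of radius
$c_0h$ about the midpoint of $e$. Here $c_0$ depends only on $k$ and the coarse
mesh, and is large enough for $D_e$ to contain the rim triangles at $e$ and the
stencils used in the next proof.

\begin{lemma}\label{Lem:Edge}
Let $y\in C^\infty(\mathbb{R}^3)$ with $\partial_ny=0$ on $\Gamma$. For the
fine edges $e\subset\Sigma$ there are polynomials $p_e$ of degree $k$ on
$\mathbb{R}^3$ such that
\begin{enumerate}
\item[(a)] $\partial_np_e=0$ on both coarse boundary faces that contain $e$;
\item[(b)] if $e,e'$ are neighbors on a coarse edge, then $p_e$ and $p_{e'}$
have the same derivatives of orders $0,\ldots,k-1$ at the common vertex;
\item[(c)] $\|y-p_e\|_{L^\infty(D_e)}\le
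c\,h^{k+1}\|\nabla^{k+1}y\|_{L^\infty(D_e)}$, with $c$ independent of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Cartesian coordinates $(\sigma,\eta)\in\mathbb{R}\times\mathbb{R}^2$ in
which the coarse edge $E$ lies on the axis $\eta=0$. Let
$\sum_{j=0}^ky_j(\sigma,\eta)$ be the Taylor polynomial of $y$ with respect to
$\eta$, with $y_j$ homogeneous of degree $j$ in $\eta$. The normals of the two
faces are orthogonal to $E$. For $\sigma\in E$, the polynomial
$y_j(\sigma,\cdot)$ therefore has zero normal derivative on both faces.

Apply to the coefficients of $y_j$, as functions of $\sigma\in E$, a linear,
local, $L^\infty$-stable spline quasi-interpolant that reproduces polynomials
of degree $k-j$ \cite[Ch.~XII]{deBoor}. The splines have degree $k-j$ and
simple knots at the mesh vertices, so they are piecewise constant for $j=k$.
Let $p_e$ be the sum over $j$ of the resulting polynomial pieces on $e$.
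Linearity gives (a). At a knot $\sigma_0$, the $j$th terms of two neighboring
pieces differ by $(\sigma-\sigma_0)^{k-j}$ times a homogeneous polynomial of
degree $j$ in $\eta$, which gives (b). The construction is local and
reproduces polynomials of degree $k$. Subtracting a Taylor polynomial of $y$
and scaling gives (c).
\end{proof}

We next modify $\oy_e$ near the coarse boundary vertices. For $k=2$, let $Z$ be
the set of vertices $z$ of oblique faces with $\nabla\oy_e(z)\ne0$. For $k\ne2$
let $Z=\emptyset$. Let $P_z$ be the constant $\oy_e(z)$ if $z\in Z$, and the
Taylor polynomial of degree $k$ of $\oy_e$ at $z$ otherwise. In both cases
$\partial_nP_z=0$ on all coarse boundary faces at $z$. Take a smooth $\chi$
with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and put
\[
  y:=\oy_e+\sum_z\chi\Big(\frac{|x-z|}{Mh}\Big)\,(P_z-\oy_e).
\]
Since the cutoff is radial, $\partial_ny=0$ on $\Gamma$. The product rule
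gives, on a neighborhood of $\overline\Omega$,
\begin{equation}\label{Eqn:Weight}
  |y-\oy_e|+h^{k+1}|\nabla^{k+1}y|\le
  \begin{cases}
    c\,h&\mbox{within distance $2Mh$ of }Z,\\
    c\,h^{k+1}&\mbox{elsewhere}.
  \end{cases}
\end{equation}
Let $p_e$ be the polynomials of Lemma~\ref{Lem:Edge} for this $y$. By (c),
$p_e=P_z$ whenever $y=P_z$ on $D_e$. Hence we can fix $M$, independent of $h$,
so that the following holds.
\begin{enumerate}
\item[(d)] If $e,e'$ lie on different coarse edges and their distance is at
most twice the largest element diameter, then $p_e=p_{e'}=P_z$, where $z$ is
the common vertex of these coarse edges.
\end{enumerate}

\begin{lemma}\label{Lem:Lift}
Let $g\in S_h^k(\Gamma)$ equal $p_e$ on every rim triangle with side
$e\subset\Sigma$, and let $g$ be $C^1$ on each cell of each oblique face. Then
$g$ is the trace of an element of $Y_h^k$.
\end{lemma}

\begin{proof}
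By Lemmas~\ref{Lem:Trace} and \ref{Lem:Cell}, it remains to check
\eqref{Eqn:Compat} for $f\subset F$ and $f'\subset F'$ with $F\ne F'$ and, say,
$\alpha(a_f)=1$. By \eqref{Eqn:A}, the coarse tetrahedra $T\supset F$ and
$T'\supset F'$ are distinct. So $\supp\alpha\subset T\cap T'$ lies in a face
$G\ne F$ of $T$ and in a face $G'\ne F'$ of $T'$.

Since $a_f\in G$, the formula for $a_{ij}$ shows that $a_f$ is the apex of a
rim triangle $f_e\subset F$ with a side $e\subset F\cap G$. Either $f=f_e$, or
$f\cup f_e$ is a cell, and in both cases $f\cap G\subset e$. Thus
$\supp\alpha$ lies in the fine triangle $[e,a_f]$ of $G$, and
$\alpha\in I_{f_e}$. Lemma~\ref{Lem:Cell} and (a) give
\[
  b_\alpha(g_f)=b_\alpha(g_{f_e})=b_\alpha(p_e).
\]
Likewise $b_\alpha(g_{f'})=b_\alpha(p_{e'})$ for a fine edge
$e'\subset F'\cap G'$ such that $\supp\alpha$ lies in the fine triangle of $G'$
with side $e'$. If $\alpha(a_{f'})=1$, this follows by the same argument. If
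$\alpha(a_{f'})=0$, then $\supp\alpha\subset f'\cap G'$ lies in such an edge
$e'$, and $g=p_{e'}$ on $e'$.

If $e$ and $e'$ lie on different coarse edges, then $p_e=p_{e'}$ by (d). If
they lie on the same coarse edge $E$, then $G$ and $G'$ both contain $E$ and
the point $a_f\notin E$, so $G=G'$. The fine triangles of $G$ with sides $e$
and $e'$ are translates of each other with the same third vertex $a_f$. Hence
$e=e'$.
\end{proof}

Define $g^0\in S_h^k(\Gamma)$ by the values of $p_e$ at the Lagrange nodes of
the rim triangles, and by the values of $y$ at all other nodes. This is
consistent. Indeed, if two rim triangles with sides $e,e'$ meet, then either
(d) applies, or they meet only in $e\cap e'$ and (b) applies. By (c) and
\eqref{Eqn:Weight},
\begin{equation}\label{Eqn:g0}
  |g^0-\oy|\le c\,h\ \mbox{ on a bounded number of triangles near }Z,\qquad
  |g^0-\oy|\le c\,h^{k+1}\ \mbox{ elsewhere}.
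\end{equation}
We keep $g^0$ on the right faces and on all rim triangles, and correct it on
each oblique face separately.

\begin{lemma}\label{Lem:Full}
If $k\ge3$ or all coarse boundary faces are right, then
$\delta_h(\oy)\le c\,h^{k+1}$.
\end{lemma}

\begin{proof}
In both cases $Z=\emptyset$. If all faces are right, Lemma~\ref{Lem:Lift}
applies to $g^0$. Let $k\ge3$ and let $F$ be oblique. Assign to each vertex
$x_{ij}$ a value and a tangential gradient: those of $p_e$ if it belongs to a
rim triangle with side $e$, and those of $\oy$ otherwise. This is consistent
by (b) and (d). By (c) and the inverse inequality, these data differ from
those of $\oy$ by $O(h^{k+1})$ and $O(h^k)$, respectively.

On each $f_{ij}^+$ choose a polynomial $q_{ij}$ of degree $k$ with these vertex
data and $|q_{ij}-\oy|\le c\,h^{k+1}$. On a rim triangle we take $p_e$.
Elsewhere we take a Taylor polynomial of $\oy$ plus a cubic Hermite
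correction.

Consider a triangle $f_{ij}^-$. On its side $t=(j+1)h$, the difference
$q_{i,j+1}-q_{ij}$ has a double zero at $x_{i,j+1}$. It therefore equals
$m_{ij}^2\,w_1(s)$ with a polynomial $w_1$ of degree $k-2$. In the same way
$q_{i+1,j}-q_{ij}=m_{ij}^2\,w_2(t)$ on the side $s=(i+1)h$. At $x_{i+1,j+1}$,
$w_1$ and $w_2$ have a common value $w_*$. Put
\[
  g:=q_{ij}\ \mbox{ on }f_{ij}^+,\qquad
  g:=q_{ij}+m_{ij}^2\,\big(w_1(s)+w_2(t)-w_*\big)\ \mbox{ on }f_{ij}^- .
\]
Then $g$ is continuous on $F$ and $C^1$ on each cell. By norm equivalence for
polynomials, $q_{ij}-\oy$, $w_1$ and $w_2$ are $O(h^{k+1})$ on $Q_{ij}$. Hence
$|g-\oy|\le c\,h^{k+1}$, and Lemma~\ref{Lem:Lift} applies to $g$.
\end{proof}

\begin{lemma}\label{Lem:Quadratic}
For $k=2$ we have $\delta_h(\oy)\le c\,\Lambda h^2$, where $\Lambda=1$ if
$Z=\emptyset$ and $\Lambda=|\log h|^{1/2}$ otherwise.
\end{lemma}

\begin{proof}
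Let $F$ be oblique, and let $\kappa_{ij}:=\kappa_{ij}(g^0)$ be the numbers
\eqref{Eqn:Kappa}. We first remove them by a global correction, and then
remove the remaining gradient jumps cell by cell.

Let $\varepsilon_{ij}$ be the distance in $L^\infty(Q_{ij})$ from $g^0$ to the
quadratic polynomials. Then $|\kappa_{ij}|\le c\,\varepsilon_{ij}$. By
\eqref{Eqn:g0}, $\varepsilon_{ij}\le c\,h^3$, except for a bounded number of
cells near $Z$ on which $\varepsilon_{ij}\le c\,h$. Hence
\begin{equation}\label{Eqn:Eps}
  \|\varepsilon\|_{\ell^2}\le\|\varepsilon\|_{\ell^1}\le c\,h,\qquad
  \|\varepsilon\|_{\ell^2}\le c\,h^2\quad\mbox{if }Z=\emptyset .
\end{equation}
By (d), $\kappa_{ij}=0$ on the three corner cells $Q_{00}$, $Q_{N-2,0}$,
$Q_{0,N-2}$. Furthermore,
\begin{equation}\label{Eqn:Sum}
  \sum_{i,j}\kappa_{ij}=\sum_{i+j=N-1}(A_{ij}-B_{ij})
  -\sum_{i=0}^{N-1}A_{i0}+\sum_{j=0}^{N-1}B_{0j}=0 .
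\end{equation}
To see the last equality, note that the terms of the three sums are $h$ times
the increments along $e$ of $(\partial_s+\partial_t)p_e$, $\partial_sp_e$, and
$\partial_tp_e$, respectively. By (b) each sum telescopes, and
$\nabla P_z(z)=0$ at the three vertices of $F$ by the choice of $Z$.

Let $i,j\ge1$ and $i+j\le N-2$. The quadratic edge bubble of
$[x_{ij},x_{i+1,j}]$ vanishes on all rim triangles. Among the numbers $A$ and
$B$, adding a multiple of it changes only $A_{ij}$. So it moves any desired
amount of $\kappa$ between $Q_{ij}$ and $Q_{i,j-1}$. The bubble of
$[x_{ij},x_{i,j+1}]$ does the same for $Q_{ij}$ and $Q_{i-1,j}$. These pairs
are the edges of a connected graph on the cells other than the three corner
cells. It consists of the grid $\{i,j\ge1,\ i+j\le N-2\}$, to which the cells
with $i=0$ or $j=0$ are attached as leaves.

For a function $q$ on this graph, let $|q|_1$ be the $\ell^2$ norm of its
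differences along the edges. Apply the Poincar\'e inequality and the discrete
Sobolev inequality \cite[Sect.~4.9]{BrennerScott} to the piecewise linear
interpolant of $q$ on the grid. With a suitable constant $\bar q$ they give
\[
  \|q-\bar q\|_{\ell^2}\le c\,h^{-1}|q|_1,\qquad
  \|q-\bar q\|_{\ell^\infty}\le c\,|\log h|^{1/2}|q|_1 .
\]
The leaves are included here, since each is one edge away from the grid.
With \eqref{Eqn:Eps} and \eqref{Eqn:Sum} we obtain
$|\sum\kappa_{ij}q_{ij}|\le c\,\Lambda h\,|q|_1$. By the Riesz representation
theorem, $\kappa$ is the divergence of a flow $\theta$ on the edges of the
graph with $\|\theta\|_{\ell^2}\le c\,\Lambda h$. Adding the corresponding
bubbles to $g^0$ gives a function $g^1$ with $\kappa_{ij}(g^1)=0$ on all cells
and
\[
  \|g^1-g^0\|_{L^2(F)}\le c\,h\,\|\theta\|_{\ell^2}\le c\,\Lambda h^2 .
\]

By \eqref{Eqn:Kappa}, the function $\ell_{ij}$ that belongs to $g^1$ has a
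constant value $\omega_{ij}$ on the diagonal of $Q_{ij}$. Let $j=0$. On the
side $[x_{i+1,0},x_{i+1,1}]$, the polynomial $m_{i0}\ell_{i0}$ equals
$p_{e'}-p_e$ for two neighboring edges $e,e'$. By (b) it has a double zero at
$x_{i+1,0}$, and so $\omega_{i0}=0$. Similarly $\omega_{0j}=0$.

For $i,j\ge1$, use the local coordinates $(\hat s,\hat t)\in[0,1]^2$ of
$Q_{ij}$. The bubble that equals $\hat s\hat t$ on $f_{ij}^+$ and
$(1-\hat s)(1-\hat t)$ on $f_{ij}^-$ vanishes on $\partial Q_{ij}$ and has
$\ell_{ij}=-1$. Adding $\omega_{ij}$ times this bubble on each of these cells
gives a function $g$ that is $C^1$ on every cell and equals $g^0$ on the rim
triangles. The number $|\omega_{ij}|$ is at most $c$ times the distance in
$L^\infty(Q_{ij})$ from $g^1$ to the quadratic polynomials. Therefore
\[
  \|g-g^1\|_{L^2(F)}\le c\,h\,\big(\|\varepsilon\|_{\ell^2}
  +\|\theta\|_{\ell^2}\big)\le c\,\Lambda h^2 .
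\]
Finally, $\|g^0-\oy\|_\LG\le c\,h^2$ by \eqref{Eqn:g0}, and
Lemma~\ref{Lem:Lift} applies to $g$.
\end{proof}

\end{document}
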